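# The Limits of Coresets for DPGMM: Sublinear for Variational Inference, Linear for Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets are used to scale up inference in the Dirichlet process Gaussian mixture model (DPGMM), but the error allowed by existing guarantees can far exceed the KL divergences that inference tries to control. We study how many points are needed for a guarantee at the scale of these divergences, for $N$ bounded observations in $\mathbb R^D$ and unrestricted covariances. A one-pass construction of size $\tilde O(N^{1-4/(D^2+2D+4)})$ preserves the variational objective at all truncation levels at once, and no coreset can have an exponent below $1-O(1/D^2)$. At a fixed truncation level the optimal exponent is exactly $D/(D+2)$. The exact posterior, in contrast, cannot be compressed. For $D\ge6$ there are data sets on which discarding one percent of the points drives the total variation error to one, however the rest are reweighted.

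## 1 Introduction

A coreset is a small weighted subset that stands in for a data set. For Gaussian mixtures with a fixed number of components, coresets for the log likelihood are known when the covariance eigenvalues are bounded (Lucic et al., 2017) or the data lie on a polynomial grid (Feldman et al., 2019). Borsos, Bachem and Krause (2017) removed such restrictions at the price of an additive error proportional to $N\sum_t\mathrm{Tr}\,\Lambda_t$, where $\Lambda_t$ are the component precisions. They applied the result to truncated variational inference in the DPGMM, and observed that the additive term looks like a regularizer.

A second line of work, begun by Huggins et al. (2016), asks that the posterior itself be preserved. Polylogarithmically many points suffice under strong concavity and smoothness (Naik et al., 2022) or under an alignment condition on the log likelihoods (Campbell, 2024). Campbell also shows that importance weights require linearly many points, while his lower bound for arbitrary weights is the parameter dimension. Zhang (2026) compresses data by moment matching for the nonparametric MLE in exponential family mixtures. None of these results determines the coreset size for the DPGMM, where both the number of components and their precisions are unbounded.

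In this paper we show that the additive term can be made smaller than the regularizer that the prior already puts into the objective, with sublinearly many points and no dependence on the truncation level. We prove lower bounds of the same form. We then show that preserving the exact posterior can require almost all of the data.

## 2 Background

The data $\mathbf X=(x_1,\dots,x_N)$ lie in $\Omega=[0,1]^D$, and $\ell=\ln N$. The dimension and the hyperparameters are fixed. The constants $c,C>0$ depend on them and may change from line to line. The notation $\tilde O$ hides powers of $\ell$.

### 2.1 Variational Inference

Under the prior $\Pi$, the variables $v_t\sim\mathrm{Beta}(1,\alpha)$ and $(\mu_t,\Lambda_t)\sim\text{Normal-Wishart}(m_0,\beta_0,\mathbf W_0,\nu_0)$ are independent. We collect them in $\theta$ and put
$$\pi_t=v_t\prod_{s<t}(1-v_s),\qquad f_\theta=\sum_{t\ge1}\pi_t\,\mathcal N(\cdot\mid\mu_t,\Lambda_t^{-1}).$$
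A weighted subset $\mathbf C$ is a vector $\gamma\in[0,\infty)^N$, and its size is the number of nonzero entries. Its log likelihood is $\mathcal L_{\mathbf C}(f)=\sum_n\gamma_n\ln f(x_n)$ and its posterior is $\Pi_{\mathbf C}\propto e^{\mathcal L_{\mathbf C}(f_\theta)}\Pi$. The full data have $\gamma\equiv1$ and evidence $p(\mathbf X)$.

A mean field distribution $q$ truncated at level $T$ has Beta and Normal-Wishart factors for $t\le T$, equals the prior beyond $T$, and assigns points only to the first $T$ components. Optimizing the assignment factors gives the objective of weighted coordinate ascent,
$$\mathrm{ELBO}_{\mathbf C}(q)=\mathcal L_{\mathbf C}(\bar f_q)-\mathrm{KL}(q\|\Pi),\qquad \bar f_q(x)=\sum_{t\le T}\exp\mathbb E_q\ln\big(\pi_t\,\mathcal N(x\mid\mu_t,\Lambda_t^{-1})\big).$$
The KL divergence to the joint posterior of parameters and assignments is $\mathrm{gap}(q)=\ln p(\mathbf X)-\mathrm{ELBO}_{\mathbf X}(q)\ge0$. We write $\mathcal Q_T$ for the distributions with level at most $T$, and $\mathcal Q_\infty=\bigcup_T\mathcal Q_T$.

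For an arbitrary $q$, summing out the assignments gives the collapsed objective $F_{\mathbf C}(q)=\mathbb E_q\mathcal L_{\mathbf C}(f_\theta)-\mathrm{KL}(q\|\Pi)$. Its gap is $\mathrm{KL}(q\|\Pi_{\mathbf X})$.

### 2.2 Coresets

We call $\mathbf C$ an *$\varepsilon$-variational coreset* for $\mathcal Q_T$ if there is a number $c_0$ such that
$$|\mathrm{ELBO}_{\mathbf C}(q)-\mathrm{ELBO}_{\mathbf X}(q)-c_0|\le\varepsilon\big(1+\mathrm{gap}(q)+\mathrm{KL}(q\|\Pi)\big)\quad\text{for all }q\in\mathcal Q_T.\tag{1}$$
The offset $c_0$ does not affect optimization. When a few Gaussians fit the data, the right side can be polylogarithmic in $N$ near the optimum. For comparison, the additive term of Borsos et al. (2017) for $M$ points and data of constant variance is at least of order $NM^{-1/2}\sum_t\mathbb E_q\mathrm{Tr}\,\Lambda_t$. For precisions of constant order, this is $\Omega(\sqrt N)$ for every $M\le N$.

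## 3 Inference with Coresets

### 3.1 Why can the prior pay for the error?

Broad components produce smooth log densities, which local moment matching integrates almost exactly. Narrow components can overfit a coreset, but the Wishart prior charges about $\mathrm{Tr}\,\Lambda_t$ for each, so a solution of moderate cost has few of them.

It remains to control the variance of the sampling error. The average of two DP mixtures is again a DP mixture of comparable prior cost. By strict concavity of the logarithm, any two good solutions must therefore nearly agree on the data. This device is familiar from convex density models (van de Geer, 1993; Li and Barron, 1999). We use it with no assumption on how the data arose.

### 3.2 Coresets for Variational Inference in DPGMM

Given $T\in\mathbb N\cup\{\infty\}$ and $\varepsilon$, put $\eta=c\varepsilon/\ell^2$ and
$$\mathcal K(p)=\min\{T,\ p^{D/(D+2)}\},\qquad P_0=\min\big\{(NT)^{2/(D+2)},\ N^{2(D+2)/(D^2+2D+4)}\big\}.$$
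Let $W=\lceil\eta^{C_*}P_0/\mathcal K(P_0)\rceil$ for a large constant $C_*$. Let $d_0=O(\ell^D)$ be the dimension of the space of polynomials of degree at most $\lceil5\ell\rceil$.

**Algorithm 1** Coreset for DPGMM

Tile $\Omega$ by cells of side $1/\lceil C\eta^{-2}\sqrt{P_0}\rceil$. Each cell has one open group. For $n=1,\dots,N$:

1. Add $x_n$ with weight one to the open group of its cell.
2. If the group has $d_0+1$ points of positive weight, find a nonzero vector $w$ supported on them that annihilates all polynomials of degree at most $\lceil5\ell\rceil$. Let $s_\pm$ be maximal with $\gamma\pm s_\pm w\ge0$. Move to $\gamma+s_+w$ with probability $s_-/(s_++s_-)$, and otherwise to $\gamma-s_-w$.
3. If the group has received $W$ points, close it and open a new one.

Return all points of positive weight.

Step 2 is the flight phase of the cube method (Deville and Tillé, 2004). Randomized local moment matching also appears in Bourgain and Lindenstrauss (1988).

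**Theorem 3.1.** *Let $\mathbf X\subset\Omega$ be arbitrary, $0<\varepsilon<1$ and $T\in\mathbb N\cup\{\infty\}$. Algorithm 1 makes one pass, uses $N\ell^C$ arithmetic operations, and returns at most*
$$(\ell/\varepsilon)^C\min\Big\{(NT)^{\frac D{D+2}},\ N^{1-\frac4{D^2+2D+4}}\Big\}$$
*points. With probability at least $1-1/N$ they form an $\varepsilon$-variational coreset for $\mathcal Q_T$. For $T=\infty$, on the same event, (1) also holds for the collapsed objective and every $q$ with finite right side.*

Blei and Jordan (2006) set $v_T=1$. Our proof covers this convention too, with $|\mathrm{gap}(q)|$ in (1).

On random data the guarantee becomes essentially multiplicative. For a density $p_0$, define the redundancy $\mathrm{red}(q)=\mathcal L_{\mathbf X}(p_0)-\mathrm{ELBO}_{\mathbf X}(q)$. Its mean is $N\int p_0\ln(p_0/\bar f_q)+\mathrm{KL}(q\|\Pi)$, the kind of quantity that governs convergence rates of variational inference on the full data (Alquier and Ridgway, 2020; Zhang and Gao, 2020).

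**Corollary 3.1.1.** *Let the data be i.i.d. from any density $p_0$ on $\Omega$, and let $\varepsilon\le1/10$. With probability $1-C/N$, all $q,\hat q\in\mathcal Q_T$ with $\mathrm{ELBO}_{\mathbf C}(\hat q)\ge\mathrm{ELBO}_{\mathbf C}(q)$ satisfy*
$$N\int\big(\sqrt{p_0}-\sqrt{\mathbb E_{\hat q}f_\theta}\big)^2\le\mathrm{red}(\hat q)+\ell^C\le(1+10\varepsilon)\big(\mathrm{red}(q)+\ell^C\big).$$

A maximizer of the coreset objective therefore keeps the risk bound of all $N$ observations. The next theorem shows that the sizes are close to optimal, already for the simplest data.

**Theorem 3.2.** *Let the data be i.i.d. Gaussian with covariance $I/(16\ell)$, centered in $\Omega$. There is a constant $\varepsilon_0>0$ such that, with probability tending to one, $\mathbf X\subset\Omega$ and:*

*(a) every $\varepsilon_0$-variational coreset for $\mathcal Q_2$ has at least $\ell^{-C}N^{D/(D+2)}$ points;*

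*(b) every $\varepsilon_0$-variational coreset for $\mathcal Q_\infty$ has at least $\ell^{-C}N^{1-4/\lfloor(D+4)^2/4\rfloor}$ points.*

The optimal exponent is thus $D/(D+2)$ for every fixed $T\ge2$, and $1-\Theta(1/D^2)$ without a bound on $T$. For each $D\ge2$, the nonparametric problem is polynomially harder than every fixed truncation of it.

### 3.3 Coresets for Exact Inference in DPGMM

One might hope to delete $\mathrm{KL}(q\|\Pi)$ from (1). For the collapsed objective, this would give $\mathrm{KL}(\Pi_{\mathbf C}\|\Pi_{\mathbf X})\le2\varepsilon/(1-\varepsilon)$. Our last result rules this out.

**Theorem 3.3.** *Fix $D\ge4$, any hyperparameters and $\varepsilon\in(0,1)$. There are data sets $\mathbf X\subset\Omega$ with $N\to\infty$ such that*
$$\inf_{\mathbf C}\ \mathrm{TV}(\Pi_{\mathbf C},\Pi_{\mathbf X})\to1.$$
*The infimum is over all weighted subsets of size at most $(1-\varepsilon)N$ if $D\ge6$, and of size at most $N^{1-\varepsilon}$ if $D\in\{4,5\}$.*

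The data lie on $2K\ll N$ flats, called rows and columns, and most points lie where a row meets a column. Each such point couples the posterior weights of two components. There are nearly $K^2$ couplings, and no reweighting of the other points restores a deleted one. Flats also underlie the lower bounds for projective clustering (Har-Peled, 2004), but there an adversary chooses the query. Here we must show that the posterior itself selects the flats.

## 4 Discussion

Compression in the DPGMM depends on the accuracy requested. An error that is a small fraction of the information learned from the data is attainable with sublinear size in every dimension. A bounded posterior error is not.

We have not found the exact exponent for $\mathcal Q_\infty$. For large $D$, its distance from one lies between about $4/D^2$ and $16/D^2$. Theorem 3.3 does not cover $D\le3$. The logarithmic factors grow with $D$, so the results are asymptotic. Finally, we preserve the objective and make no claim that coordinate ascent finds its global maximum.

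## 5 Supplementary materials

Throughout, $N$ is large, $\xi_n=\gamma_n-1$ and $\langle\xi,u\rangle=\sum_n\xi_nu(x_n)$.

### 5.1 Proof of Theorem 3.1

A *mixture* is an ordered, finite or infinite sum $f=\sum_te^{-Q_t}$ with $\int f\le1$, where $Q_t(x)=b_t+\frac12(x-\mu_t)^\intercal\Lambda_t(x-\mu_t)$. For a small constant $a>0$, define its complexity by
$$\Sigma_t=\sum_{s\le t}(1+\mathrm{Tr}\,\Lambda_s),\qquad P(f)=\max\Big\{1,\ \sup_t\,(a\Sigma_t-b_t)\Big\}.$$
For a finite mixture, $\Sigma(f)$ denotes the last $\Sigma_t$.

**Lemma 5.1.** *(i) $\mathbb E_\Pi e^{P(f_\theta)}\le C$. Moreover $\bar f_q$ is a mixture, and $P(\bar f_q)\le\mathbb E_qP(f_\theta)\le\mathrm{KL}(q\|\Pi)+C$.*

*(ii) If $P(f)\le P$, then $b_t\ge-C\ln(2P)$ and $f\le(2P)^C$. The components outside the head $H_y=\{t:a\Sigma_t\le P+y\}$ sum to at most $Ce^{-y}$ everywhere.*

*Proof.* (i) We have $e^{P(f_\theta)}\le e+\sum_t\pi_te^{a\Sigma_t}\sqrt{\det\Lambda_t}$. By independence, the expected terms decay geometrically once $a$ is so small that $\frac\alpha{1+\alpha}\mathbb Ee^{a(1+\mathrm{Tr}\Lambda)}<1$ and $\mathbb E[e^{a\mathrm{Tr}\Lambda}\sqrt{\det\Lambda}]<\infty$. The Donsker–Varadhan inequality then bounds $\mathbb E_qP$. The exponents of $\bar f_q$ are $\mathbb E_qQ_t$, with Hessian $\mathbb E_q\Lambda_t$ and minimum at least $\mathbb E_qb_t$. Jensen's inequality gives the remaining claims.

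(ii) Each component has mass at most one, so $e^{-b_t}\le(\mathrm{Tr}\,\Lambda_t)^{D/2}$. Also, $b_t<0$ forces $a\mathrm{Tr}\,\Lambda_t\le P$. Outside the head, $b_t\ge a\Sigma_t-P>y$, and $\Sigma_t$ increases by at least one at each step. Finally, $|H_0|\le P/a$. □

**Lemma 5.2.** *Fix $B>0$. For every mixture $f$ with $k$ components and $\Sigma(f)\le N^3$, there is $q\in\mathcal Q_k$ with $|\bar f_q-f|\le N^{-B}$ on $\Omega$ and $\mathrm{KL}(q\|\Pi)\le C_B\sum_t(\ell+\mathrm{Tr}\,\Lambda_t)$.*

*Proof.* Drop the components that are below $N^{-B-4}$ on all of $\Omega$. Each remaining one has $\det\Lambda_t\ge N^{-C}$, and $(x-\mu_t)^\intercal\Lambda_t(x-\mu_t)\le C\ell$ for some $x\in\Omega$. Hence $(\mu_t-m_0)^\intercal\Lambda_t(\mu_t-m_0)\le C(\ell+\mathrm{Tr}\,\Lambda_t)$.

Let $A$ be a large power of $N$, and use the factor $\text{Normal-Wishart}(\mu_t,A,\Lambda_t/A,A)$. Its expected log density is $\ln\mathcal N(x\mid\mu_t,\Lambda_t^{-1})+O(1/A)$. By the closed form and Stirling's formula, its divergence from the prior is
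$$\tfrac12\mathrm{Tr}(\mathbf W_0^{-1}\Lambda_t)-\tfrac{\nu_0}2\ln\det\Lambda_t+\tfrac{\beta_0}2(\mu_t-m_0)^\intercal\Lambda_t(\mu_t-m_0)+O(\ell).$$

Let $w_t$ be the component masses, with $1-\sum_tw_t$ appended last. Put $a_t=1+\lceil Aw_t\rceil$ and $v_t\sim\mathrm{Beta}(a_t,\sum_{s>t}a_s)$. The weights are then Dirichlet, and $\exp\mathbb E\ln\pi_t=w_t+O(k/A)$. Each Beta density is $O(A)$ and has $\mathbb E|\ln(1-v_t)|=O(\ell)$, so its divergence from the prior is $O(\ell)$. □

Let $\rho(u)=\ln\cosh(u/2)$. This function is Lipschitz and of order $\min(u^2,|u|)$.

**Lemma 5.3.** *Let $J(f)=\ln p(\mathbf X)-\mathcal L_{\mathbf X}(f)+C_1\ell^2P(f)$ for a large constant $C_1$. There is a mixture $g_0$ with $P(g_0)\le N^2$ such that, with $g=g_0+N^{-2}$ and $R(f)=\sum_n\rho\big(\ln f(x_n)-\ln g(x_n)\big)$, every mixture $f$ satisfies*
$$R(f)+P(f)+P(g_0)\le2J(f).$$

*Proof.* We claim that for any two mixtures, with $P=P(f_1)+P(f_2)$,
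$$\mathcal L_{\mathbf X}\big(\tfrac12(f_1+f_2)+N^{-2}\big)\le\ln p(\mathbf X)+C_0\ell^2P.\tag{2}$$
If $P\le N^2$, average the two heads $H_{4\ell}$, multiply by $1-1/N$, and add a standard Gaussian of mass $1/N$. Lemma 5.2 with $B=4$ and $\mathrm{gap}(q)\ge0$ give (2). If $P>N^2$, the left side is at most $CN\ln P$, while Lemma 5.2 for a single Gaussian gives $\ln p(\mathbf X)\ge-CN$.

Take $C_1=2C_0+2$. Then (2) with $f_1=f_2$ gives $J(f)\ge P(f)\ge1$. Choose $g_0$ with $J(g_0)\le2\inf J$. Since $p(\mathbf X)\le\mathbb E_\Pi(2P)^{CN}\le N^{CN}$, comparison with a single Gaussian gives $P(g_0)\le CN\ell\le N^2$. Finally,
$$R(f)=\mathcal L_{\mathbf X}\big(\tfrac{f+g}2\big)-\tfrac12\mathcal L_{\mathbf X}(f)-\tfrac12\mathcal L_{\mathbf X}(g).$$
So (2) yields $R(f)+P(f)+P(g_0)\le\frac12(J(f)+J(g_0))$. □

The function $g$ is used only in the analysis. If $W=1$, the algorithm returns $\mathbf X$. We may therefore assume $1/N\le\eta\le\ell^{-2}$ and
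$$W\mathcal K(p)\le2\eta^{C_*}p\quad\text{for all }p\ge P_0.\tag{3}$$
Put $L=\eta^{-2}$ and $\delta=e^{-L}$.

**Lemma 5.4.** *(i) Let $u=\delta'+\sum_te^{-Q_t}$ have at most $N^6$ terms, with $\delta'\ge\delta$, $b_t\ge-L$ and $\|\Lambda_t\|\le\lambda$. On any cube of side at most $c\eta/\sqrt\lambda$, the function $\ln u$ is within $N^{-3}$ of a polynomial of degree $\lceil5\ell\rceil$.*

*(ii) For $1\le P\le2N^5$, consider the functions $\ln(f+\delta)$, where $f$ has at most $T$ components and $P(f)\le P$. This class contains an $N^{-2}$-net, in the supremum norm on $\Omega$, of log cardinality at most $\eta^{-C}\mathcal K(P)$.*

*Proof.* (i) Let $x_0$ be the center of the cube. The function $\sqrt{Q_t+L}$ is $\sqrt\lambda$-Lipschitz. So the terms with $Q_t(x_0)>4L$ stay below $e^{-3L}$ on the cube, and dropping them changes $\ln u$ by at most $N^{-4}$.

For the other terms and complex $z$ of norm at most the diameter of the cube,
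$$|Q_t(x_0+z)-Q_t(x_0)|\le\sqrt{10\lambda L}\,\|z\|+\lambda\|z\|^2\le1/4.$$
Hence $|u(x_0+z)/u(x_0)-1|\le1/2$, and the logarithm of this ratio is holomorphic and bounded by one. Cauchy's estimate along complex lines bounds the Taylor remainder on the cube by $2^{-5\ell}$.

(ii) Keep only the head $H_{2L}$, whose $\Sigma$ is at most $C(P+L)$. Call a component broad if $\|\Lambda_t\|\le\lambda:=P^{2/(D+2)}$, and narrow otherwise. By (i), the logarithm of $\delta$ plus the broad part is approximated by $C\eta^{-D}P^{D/(D+2)}$ local polynomials, each bounded by $2L$. Discretizing one of them costs log cardinality $Cd_0\ell$.

There are at most $C\eta^{-2}P^{D/(D+2)}$ narrow components. Each is either below $e^{-2L}$ on $\Omega$ and can be dropped, or has an exponent with coefficients at most $N^C$, which we round. All positive summands are then known to relative error $O(N^{-3})$, and so is their sum. Pick one member of the class for each description that occurs. If $T\le P^{D/(D+2)}$, treat all components as narrow. □

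**Lemma 5.5.** *With probability at least $1-1/N$, every mixture $f$ with at most $T$ components satisfies*
$$|\langle\xi,\ln f-\ln g\rangle|\le C\eta\,(R(f)+P),\qquad P=\max\{P(f),P(g_0)\}.$$

*Proof.* The groups are independent and $\mathbb E\gamma_n=1$. Each group preserves its moments, including its total weight. By Cauchy–Schwarz, a group's contribution to $\langle\xi,u\rangle$ has variance at most $W\sum u(x_n)^2$, where the sum is over the group. Its modulus is at most $2W\|u\|_\infty$. For fixed $u$ and $\beta>0$, Bernstein's inequality gives, with probability $1-2e^{-t}$,
$$|\langle\xi,u\rangle|\le\beta\sum_nu(x_n)^2+CWt\,(\beta^{-1}+\|u\|_\infty).\tag{4}$$
We apply (4) to $O(\ell)$ finite families, each time with $t$ equal to $3\ell$ plus the log cardinality. Write $\ln f-\ln g=u-\omega$, where $u=\ln(f+\delta)-\ln g$ and $\omega=\ln(1+\delta/f)$.

*The term $u$.* If $P\le P_0$, the heads $H_{2L}$ of $f$ and $g_0$ have precisions at most $C\eta^{-2}P_0$. Lemma 5.4(i) and moment matching give $|\langle\xi,u\rangle|\le CN^{-2}$. If $P>N^5$, the bound $2N\|u\|_\infty\le\eta P$ suffices.

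In between, round $P$ up to the form $2^iP_0$ and apply (4) to the net of Lemma 5.4(ii), shifted by $\ln g$, with $\beta=\eta/L$. Here $|u|\le2L$, so $u^2\le CL\rho(u)$. Also $\sum_n\rho(u(x_n))\le R(f)+1$: adding $\delta$ moves $\ln(f/g)$ towards zero if $f\le g/2$, and by at most $2\delta N^2$ otherwise. By (3),
$$|\langle\xi,u\rangle|\le C\eta(R(f)+1)+\eta^{-C}W\mathcal K(P)\le C\eta(R(f)+P).$$

*The term $\omega$.* Let $\phi_n=-\ln f(x_n)$ and $U_\tau=\{n:\phi_n>\tau\}$. Then
$$\langle\xi,\omega\rangle=\int_{\mathbb R}\frac{\langle\xi,\mathbf 1_{U_\tau}\rangle}{1+e^{L-\tau}}\,d\tau.$$
The levels below $\tau_0=\max\{L/2,\eta P/N\}$ contribute at most $2Ne^{-L/2}+2\eta P$. For $\tau\ge\tau_0/2$ we construct a set $V_\tau$ with
$$U_{(1+\eta)\tau}\subset V_\tau\subset U_{(1-\eta)\tau},\qquad|\langle\xi,\mathbf 1_{V_\tau}\rangle|\le\eta|V_\tau|+\eta^2\frac P\tau\mathbf 1[\tau\le P].\tag{5}$$

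Put $p=P/\tau\le2N^2$. The head $H_{2\tau}$ has $\Sigma\le C(p+1)\tau$, and $b_t\ge-\tau$. For a threshold $\lambda$, call a head component broad if $\|\Lambda_t\|\le\lambda\tau$, and tile $\Omega$ by cubes of side at most $c\eta/\sqrt\lambda$. Remove from the data every cube that meets $\{Q_t\le\tau\}$ for a broad $t$. Remove also the ellipsoids $\{Q_t\le\tau\}$ of the other head components. Let $V_\tau$ be what remains.

For broad $t$, the function $\sqrt{Q_t+\tau}$ is $\sqrt{\lambda\tau}$-Lipschitz. So every removed point has some $Q_t\le(1+\eta)\tau$. At a remaining point, $f\le(|H_{2\tau}|+C)e^{-\tau}<e^{-(1-\eta)\tau}$. This proves the inclusions.

If $p\le P_0$, take $\lambda=CP_0$ and the cells of the algorithm. All head components are broad, so $V_\tau$ is a union of cells and $\langle\xi,\mathbf 1_{V_\tau}\rangle=0$. If $p>P_0$, round $p$ up to $2^iP_0$ and take $\lambda=p^{2/(D+2)}$. When $T\le p^{D/(D+2)}$, use ellipsoids for all components instead. Ellipsoids cut out at most $N^C$ subsets of the data, so the possible sets $V_\tau$ have log cardinality at most $\eta^{-C}\mathcal K(p)$. Now (3) and (4) with $\beta=\eta$ give (5).

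Since $\gamma\ge0$ and $V_{\tau/(1-\eta)}\subset U_\tau\subset V_{\tau/(1+\eta)}$, for $\tau\ge\tau_0$ we obtain
$$|\langle\xi,\mathbf 1_{U_\tau}\rangle|\le|U_{(1-3\eta)\tau}|-|U_{(1+3\eta)\tau}|+\eta|U_{\tau/2}|+2\eta^2\frac P\tau\mathbf 1[\tau\le2P].$$
The integral over $\tau\ge\tau_0$ is at most $C\eta\sum_n\phi_n\mathbf 1[\phi_n>L/4]+C\ell\eta^2P$. Since $g\ge N^{-2}$, this sum is at most $CR(f)$. □

*Proof of Theorem 3.1.* Let $c_0=\langle\xi,\ln g\rangle$. Lemmas 5.3 and 5.5 give
$$|\mathcal L_{\mathbf C}(f)-\mathcal L_{\mathbf X}(f)-c_0|\le C\eta J(f).$$
By Lemma 5.1, $J(\bar f_q)\le C\ell^2(1+\mathrm{gap}(q)+\mathrm{KL}(q\|\Pi))$, which proves (1). For the collapsed objective, take $f=f_\theta$ and integrate against $q$.

Each group keeps at most $d_0$ points. There are at most $N/W+\eta^{-C}P_0^{D/2}$ groups, and $N\mathcal K(P_0)/P_0\le P_0^{D/2}$. This gives the size bound. Each update costs $O(d_0^3)$ operations. □

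### 5.2 Proof of Corollary 3.1.1

Let $h^2(f)=2-2\int\sqrt{p_0f}$, and use Lemma 5.4(ii) with $\eta=\ell^{-2}$. For each net element $\ln(f+\delta)$, Markov's inequality gives, with probability $1-e^{-t}$,
$$\mathcal L_{\mathbf X}(f+\delta)-\mathcal L_{\mathbf X}(p_0)\le2N\ln\int\sqrt{p_0(f+\delta)}+2t.$$
Take a union bound over the nets for dyadic $P$, and use $\ell^CP^{D/(D+2)}\le P/4+\ell^{C'}$. With probability $1-C/N$, all mixtures then satisfy
$$\mathcal L_{\mathbf X}(f)-\mathcal L_{\mathbf X}(p_0)\le-Nh^2(f)+P(f)/2+\ell^C.$$
For $P(f)>N^5$, this follows from Lemma 5.1(ii) and the event $\min_np_0(x_n)\ge N^{-2}$.

Put $r(q)=\mathrm{red}(q)+\ell^C$ with $C$ large. By Lemma 5.1(i), $r(q)\ge Nh^2(\bar f_q)+\frac12\mathrm{KL}(q\|\Pi)$. Since $\mathbb E_qf_\theta\ge\bar f_q$, the first claim follows.

Markov's inequality also gives $\ln p(\mathbf X)\le\mathcal L_{\mathbf X}(p_0)+\ell$ with probability $1-1/N$. Then $1+\mathrm{gap}(q)\le r(q)$, so the right side of (1) is at most $3\varepsilon r(q)$. Hence $(1-3\varepsilon)r(\hat q)\le(1+3\varepsilon)r(q)$. □

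### 5.3 Proof of Theorem 3.2

For part (b), we cut a thin hole into the density and fill it in only where the coreset has no points. The first lemma builds the hole, using the discretization of Ghosal and van der Vaart (2001).

**Lemma 5.6.** *Let $j\le D$ and $1/N\le r\le1$. There is a positive combination $\psi$ of $\ell^C$ isotropic Gaussians on $\mathbb R^j$, with standard deviations at least $r/\ell$, such that $\psi\le1+N^{-3}$ everywhere, $\psi(y)\le N^{-3}$ for $\|y\|\le r/2$, and $\psi(y)\ge1-N^{-3}$ for $2r\le\|y\|\le\sqrt D$.*

*Proof.* Let $r_i=2^ir$ and $\sigma_i=r_i/\ell$. Put $\Psi_i=\varphi_{\sigma_i}*\mathbf 1_{B(r_i)}$, where $\varphi_\sigma$ is the Gaussian kernel and $B(r)$ the centered ball. For the first $I$ with $r_I\ge2\sqrt D$, the function $\Psi_I-\Psi_0$ satisfies the three bounds with error $e^{-c\ell^2}$. Moreover,
$$\Psi_{i+1}-\Psi_i=\varphi_{\sigma_i}*\big(\varphi_{\sqrt3\sigma_i}*\mathbf 1_{B(2r_i)}-\mathbf 1_{B(r_i)}\big).$$
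The bracket is uniformly within $e^{-c\ell^2}$ of a $[0,1]$-valued function supported in $B(3r_i)$.

Cut this support into $O(\ell^j)$ cubes of side $\sigma_i$. On each, Carathéodory's theorem replaces the measure by $O(\ell^j)$ atoms with the same moments up to degree $C\ell$. The kernel is entire and is $O(\sigma_i^{-j})$ within distance $O(\sigma_i)$ of $\mathbb R^j$. By Cauchy's estimate, each replacement changes the convolution by at most $N^{-4}$. □

*Proof of Theorem 3.2.* Let $p_0$ be the data density and $\varsigma=(16\ell)^{-1/2}$. With probability tending to one, $\mathbf X\subset\Omega$ and $\ln p(\mathbf X)\le\mathcal L_{\mathbf X}(p_0)+\ell$. The regions in which we count points below belong to a fixed family of polynomial size, and each has expected count at least $N^c$. By Chernoff's bound, all these counts are within a factor two of their means.

Suppose that (1) holds. Let $p_0\psi$ be a mixture with at most $T$ components, $\Sigma(p_0\psi)\le N^3$ and $\psi\ge N^{-4}$ on $\Omega$. Since $p_0\ge N^{-2D}$ on $\Omega$, Lemma 5.2 realizes it to relative error $N^{-3}$. Thus
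$$|\langle\xi,\ln(p_0\psi)\rangle-c_0|\le\varepsilon_0\Big(-\sum_n\ln\psi(x_n)+C\ell\,\Sigma(p_0\psi)\Big)+CN^{-3}\|\xi\|_1.$$
Comparing $\psi=1$ with $\psi=1/2$ shows that $\sum_n\gamma_n\le2N$. Now let $\psi_1$ arise from $\psi_0$ by adding components, with $\psi_1/\psi_0\le1+CN^{-2}$ at all coreset points. Then
$$\sum_n\ln\frac{\psi_1(x_n)}{\psi_0(x_n)}\le2\varepsilon_0\Big(-\sum_n\ln\psi_0(x_n)+C\ell\,\Sigma(p_0\psi_1)\Big)+o(1).\tag{6}$$
Let $\Omega_0$ be the central cube of side $\varsigma$, on which $p_0\asymp\varsigma^{-D}$. Side lengths below are rounded to divide $\varsigma$, and $C_2$ is a large constant.

(a) Tile $\Omega_0$ by cubes of side $s=\ell^{C_2}N^{-1/(D+2)}$. If the coreset has fewer than $3^{-D}(\varsigma/s)^D$ points, the threefold dilate of some tile contains none of them. Let $x_0$ be its center, $\chi(x)=\exp(-10\ell\|x-x_0\|^2/s^2)$ and $w=\int p_0\chi\asymp s^D$. Take $\psi_0=1/(1+w)$ and $\psi_1=(1+\chi)/(1+w)$.

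The points within $s/\sqrt\ell$ of $x_0$ make the left side of (6) at least $cNw$. The right side is at most $2\varepsilon_0(Nw+\ell^Cs^{-2})+o(1)\le3\varepsilon_0Nw$. This is a contradiction for small $\varepsilon_0$.

(b) For $D=1$ this follows from (a). Otherwise write $x=(y,z)\in\mathbb R^j\times\mathbb R^k$, with $j=\lceil D/2\rceil$ and $k=\lfloor D/2\rfloor$. Put $r=\ell^{C_2}N^{-1/(j+2)}$ and $s=r^{2/(k+2)}$. Tile the two factors of $\Omega_0$ by cubes of sides $4r$ and $s$. The number of pairs of tiles is
$$M_0=(\varsigma/4r)^j(\varsigma/s)^k\ge\ell^{-C}N^{1-4/((j+2)(k+2))},$$
and $(j+2)(k+2)=\lfloor(D+4)^2/4\rfloor$.

Suppose that the coreset has at most $M_0/(2\cdot3^k)$ points. Choose the $y$-tile containing the fewest, and let $y_0$ be its center. For at least half of the $z$-tiles, the threefold dilate contains the $z$-coordinate of none of these points. Let $z_i$ be the centers of those tiles. With $\psi$ from Lemma 5.6, set
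$$\psi_0=\psi(y-y_0)+N^{-3},\qquad\psi_1=\psi_0+N^{-2}\sum_i\exp(-10\ell\|z-z_i\|^2/s^2),$$
and divide both by $1+CN^{-2}$ to obtain mixtures. At coreset points in the chosen $y$-tile, the sum over $i$ is below $N^{-3}$. At the other coreset points, $\psi_0\ge1/2$. So (6) applies.

Put $n_0=N(r/\varsigma)^j$. We have $\psi_1/\psi_0\ge\sqrt N/2$ whenever $\|y-y_0\|\le r/2$ and some $\|z-z_i\|\le s/5$. Hence the left side of (6) is at least $c\ell n_0$. On the right, $-\sum_n\ln\psi_0(x_n)\le C\ell n_0$ and $\Sigma(p_0\psi_1)\le\ell^C(r^{-2}+s^{-k-2})\le n_0$. This is again a contradiction for small $\varepsilon_0$. □

### 5.4 Proof of Theorem 3.3

In this section constants may depend on $\varepsilon$, the symbol $\lesssim$ hides powers of $\ell$, and $\tau=e^{\sqrt\ell}$.

**The data.** Let $j=3$ if $D\ge6$, and $j=2$ otherwise. Fix a positive rational $\zeta<\min\{\varepsilon,1/(D+2)\}$. Let $K\to\infty$ along perfect powers that make the counts below integers. Put
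$$d=K^{1-\zeta},\qquad m=\begin{cases}1&j=3,\\K^{2\zeta}&j=2,\end{cases}\qquad\Delta=dm,\qquad\kappa=\Delta^{j/2}/K.$$
Both $\kappa$ and $K/d$ are positive powers of $K$.

Write $x=(y,z,w)\in[0,1]^j\times[0,1]^j\times[0,1]^{D-2j}$. Tile $[0,1]^j$ by $K$ equal cubes. In each tile, mark the scaled copies of $[0,\frac14]^j$ and $[\frac12,\frac34]^j$ as its anchor zone and its filler zone. Distinct zones are at least $K^{-1/j}/4$ apart. Draw $y_i$ and $z_i$ independently and uniformly from the $i$-th anchor zone. *Row $i$* is the flat $\{y=y_i\}$, and *column $k$* is the flat $\{z=z_k\}$.

For each pair $(i,k)$, independently create the following sites, each with a fresh uniform $w$:

- with probability $d/K$, a *shared site* $(y_i,z_k,w)$;
- with probability $\varepsilon d/(4K)$, a *row filler* $(y_i,z,w)$, with $z$ uniform in the $k$-th filler zone;
- with probability $\varepsilon d/(4K)$, a *column filler* $(y,z_k,w)$, with $y$ uniform in the $i$-th filler zone.

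The data consist of $m$ copies of every site. Cut each row and column into boxes of side $r=K^{-1/(2D)}$.

For an ellipsoid $E$, let $2E$ be its dilate about its center and $V$ the volume of $2E$. Let $s_1$ and $s_2$ be the largest $(D-j)$-volumes of sections of $2E\cap\Omega$ with $y$ fixed and with $z$ fixed, respectively.

**Lemma 5.7.** *With probability tending to one, the following hold.*

*(i) Each box has $(1+o(1))dr^{D-j}$ shared sites and $(\varepsilon/4+o(1))dr^{D-j}$ fillers. In particular, $N=(1+\varepsilon/2+o(1))K\Delta$.*

*(ii) In every ellipsoid with semi-axes at least $1/N$, the numbers of row filler, column filler and shared data points are, respectively,*
$$\lesssim NV+\Delta s_1+m,\qquad\lesssim NV+\Delta s_2+m,\qquad\lesssim NV+\Delta(s_1+s_2)+m.$$

*Proof.* Part (i) is Chernoff's bound. For (ii), an ellipsoid that meets $\Omega$ is defined by a quadratic with polynomially bounded coefficients. Rounding them gives a fixed family of $K^C$ sets, one of which satisfies $E\cap\Omega\subset E'\subset2E\cap\Omega$.

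Fix $E'$. We repeatedly use that a sum of independent variables in $[0,B]$ is at most twice its mean plus $CB\ln K$, except with probability an arbitrarily high power of $1/K$. This gives
$$\sum_i\mathrm{vol}(E'\cap\{y=y_i\})\lesssim KV+s_1,\qquad\sum_k\mathrm{vol}(E'\cap\{z=z_k\})\lesssim KV+s_2.$$
Given the anchors, the expected numbers of filler sites in $E'$ are at most $Cd$ times these sums. This proves the first two bounds.

For shared sites, let $e(y,z)\in[0,1]$ be the probability over $w$ that $(y,z,w)\in E'$, and let $\Psi(y)=\sum_ke(y,z_k)$. Conditioning on $y_i$ shows that all $\Psi(y_i)$ are at most some fixed $B\lesssim Ks_1+1$. Now condition on the $z_k$ and sum the variables $\min\{\Psi(y_i),B\}$. We get
$$\sum_i\Psi(y_i)\lesssim K\int\Psi+B\lesssim K^2V+K(s_1+s_2)+1.$$
Given all anchors, the expected number of shared sites in $E'$ is $(d/K)\sum_i\Psi(y_i)$. One more application of the bound finishes the proof. □

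Fix such data. Every subset of the size allowed in the theorem omits all copies of at least $cKd$ shared sites. For $j=3$, this is because there are only $(\varepsilon/2+o(1))Kd$ fillers. For $j=2$, it is because $N^{1-\varepsilon}=o(Kd)$.

**The useful components.** For an atom $(\mu,\Lambda)$ with density $\varphi$, put $\lambda=\|\Lambda\|$ and $E=\{x:(x-\mu)^\intercal\Lambda(x-\mu)\le\ell^2\}$. Let $n_E$ be the number of data points in $E$. Then $\varphi\lesssim1/V$ everywhere, and $\varphi\le\lambda^{D/2}e^{-\ell^2/2}$ outside $E$.

Call the atom *costly* if $n_E\le\lambda/\ell^3$. Call it *diffuse* if it is not costly and $n_E/V\le N\kappa/\tau^4$. Call it *flat* otherwise.

**Lemma 5.8.** *A flat atom has $n_E/V\lesssim N\kappa$. All data in its ellipsoid lie in a single row or in a single column, but not both. On any box of that row or column that meets $E$, the function $\ln\varphi$ varies by $o(1)$.*

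*Proof.* We have $\lambda\lesssim n_E$ and $V\ge c\lambda^{-D/2}$, so $N\le n_E/V\lesssim n_E^{1+D/2}$. Hence $m\le N^{-c}n_E$. Also $NV\le\tau^4n_E/\kappa\le N^{-c}n_E$.

Apply Lemma 5.7(ii) to the most numerous type of point in $E$. After possibly exchanging rows and columns, $n_E\lesssim\Delta s_1$ and $E$ contains a point of some row $i$.

The volume of an ellipsoid is a constant times the product of its largest section with $y$ fixed and its projection to $y$. So $s_1\le\min\{1,CV\lambda^{j/2}\}$. Using $N\kappa\asymp\Delta^{1+j/2}$, we obtain
$$\tau^{-4}\Delta^{1+j/2}\lesssim n_E/V\lesssim\Delta\lambda^{j/2}\lesssim\Delta n_E^{j/2}\lesssim\Delta^{1+j/2}s_1^{j/2}.$$
This proves the first claim. It also gives $s_1\ge\tau^{-5}$ and, since $\lambda\lesssim n_E\lesssim\Delta$, the bound $V\lesssim\tau^4\Delta^{-j/2}$.

The projection of $2E$ to $y$ therefore has volume at most $\tau^C\Delta^{-j/2}$, and all its semi-axes are $\gtrsim\Delta^{-1/2}$. Its diameter is thus at most $\tau^C\Delta^{-1/2}=o(K^{-1/j})$. So all data in $E$ lie in row $i$. They do not also lie in one column, because $n_E>m$.

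Finally, a convex subset of a unit cube with volume $s_1$ has a chord of length $cs_1$ in every direction. Thus $e^\intercal\Lambda e\le\tau^C$ for unit vectors $e$ parallel to the row. The last claim follows from $\tau^Cr\to0$. □

Let $\mathcal A_i$ and $\mathcal B_k$ be the sets of flat atoms belonging to row $i$ and to column $k$. Let $G=\sum_t\pi_t\delta_{(\mu_t,\Lambda_t)}$ be the mixing measure and $f=f_\theta$. Call the shared site of the pair $(i,k)$ *balanced* if $f\le\kappa\tau$ there, and each of $\mathcal A_i$ and $\mathcal B_k$ contributes at least $\kappa/(4\tau)$ to $f$ there.

**Lemma 5.9.** *With $\Pi_{\mathbf X}$-probability tending to one, all but $o(Kd)$ shared sites are balanced.*

*Proof.* Place on each row and column a Gaussian of mass $1/(2K)$, with variance $1/\Delta$ across the flat and variance one along it. This mixture is at least $c\kappa$ at every site. Lemma 5.2 gives $\ln p(\mathbf X)\ge N\ln\kappa-CN$. By Lemma 5.1(i),
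$$\Pi_{\mathbf X}\big(\mathcal L_{\mathbf X}(f)-P(f)\le\ln p(\mathbf X)-N\big)\le Ce^{-N}.$$
Outside this event, $\mathcal L_{\mathbf X}(f)\ge N\ln\kappa-CN$. Since $\mathcal L_{\mathbf X}(f)\le CN\ln(2P(f))$, we also have $P(f)\le CN\ell$ and $f\le N^C$.

The ellipsoids of the costly atoms in $H_{4\ell}$ contain at most $CN/\ell^2$ points in total. At all other points, costly atoms contribute at most one. Summed over the data, diffuse atoms contribute at most $N\kappa/\tau^3$, and flat atoms at most $\ell^CN\kappa$. Jensen's inequality gives
$$\sum_n\max\{0,\ln(f(x_n)/\kappa)\}\le CN\ln\ell.$$
With the lower bound on $\mathcal L_{\mathbf X}(f)$, this yields $\sum_n|\ln(f(x_n)/\kappa)|\le CN\ln\ell$.

By Markov's inequality, all but $o(N)$ points have $\kappa/\tau\le f\le\kappa\tau$, a diffuse contribution at most $\kappa/\tau^2$, and a costly contribution at most one. At such a filler of row $i$, the atoms of $\mathcal A_i$ whose ellipsoids contain it contribute at least $\kappa/(2\tau)$. By Lemma 5.8, they contribute at least $\kappa/(4\tau)$ on its whole box. By Lemma 5.7(i), these boxes contain all but $o(Kd)$ shared sites. The same argument applies to columns. □

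We use the following inequality of Erdős (1945). If at least $k$ of the numbers $c_i$ have modulus at least $t$, and the signs $\sigma_i$ are independent and uniform, then every interval $I$ satisfies
$$\Pr\Big(\sum_ic_i\sigma_i\in I\Big)\le C(1+|I|/t)/\sqrt k.\tag{7}$$

*Proof of Theorem 3.3.* The density of $\Pi_{\mathbf C}$ with respect to $\Pi_{\mathbf X}$ is proportional to $e^\Xi$, where $\Xi=\langle\xi,\ln f\rangle$. Suppose that, along a subsequence, subsets of the allowed size have $\mathrm{TV}\le1-2p$ for a constant $p>0$. The density then lies in $[p/2,2/p]$ with probability at least $p$. So there is an interval $I$ of bounded length with
$$\Pi_{\mathbf X}(\Xi\in I)\ge p.\tag{8}$$

*Step 1: independent masses.* Given the latent atoms of the observations, $G$ is a Dirichlet process whose base measure has total mass $N+\alpha$ (Ferguson, 1973; Antoniak, 1974). Write it as a gamma process divided by its total mass $S\sim\mathrm{Gamma}(N+\alpha)$. The masses $Y_i$ of $\mathcal A_i$ and $Z_k$ of $\mathcal B_k$ are independent Gamma variables, with shapes summing to at most $N+\alpha$. They are independent of the normalized restrictions to these sets and of the rest of the process.

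Moreover, $G$ dominates a $\mathrm{Beta}(\alpha,N)$ multiple of a draw from the prior. So $f\ge N^{-2}$ on $\Omega$ with probability $1-o(1)$. Flat atoms are superpolynomially small at data outside their own row or column. On this event, therefore,
$$\Xi=\sum_n\xi_n\ln\big(A_nY_{i(n)}+B_nZ_{k(n)}+R_n\big)-\bar\xi\ln S+O(N^{-2}\|\xi\|_1).\tag{9}$$
Here $i(n)$ and $k(n)$ are the row and column of $x_n$, and one of the two terms is absent for a filler. The numbers $A_n,B_n\ge0$ and $R_n>0$ do not depend on $(Y,Z)$. We have written $\bar\xi=\sum_n\xi_n$, and $\|\xi\|_1\le|\bar\xi|+2N$.

Draw a conditionally independent copy $(\tilde Y,\tilde Z)$. Replacing any fixed set of masses by their copies preserves the law $\Pi_{\mathbf X}$ of $G$.

*Step 2: the total weight.* Split the rows into two halves. Form four measures by using $Y$ or $\tilde Y$ on each half. Two applications of Cauchy–Schwarz, as in the decoupling of Costello et al. (2006), show that all four have $\Xi\in I$ with probability at least $p^4$. In the alternating sum of (9) over the four, the first term cancels, because each point involves at most one row.

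By Lemma 5.9, the atoms of each half contribute at least $cN\kappa/\tau$ to $\sum_nf(x_n)$. By Lemma 5.8, each half then has $G$-mass at least $\tau^{-2}$. By Markov's inequality, its Gamma shape is at least $N/\tau^3$ with probability $1-o(1)$. Resampling therefore changes its total mass by at least $\sqrt N/\tau^2$, again with probability $1-o(1)$.

The alternating sum of $\ln S$ thus has modulus at least $c/(N\tau^4)$. It follows that $|\bar\xi|\le CN\tau^4$.

*Step 3: a bilinear form.* Let independent uniform signs $\sigma_i$ and $\sigma'_k$ choose between each mass and its copy. With probability $1-o(1)$, $\ln S=\ln N+(S-N)/N+O(\ell/N)$. Since $S$ is affine in the signs, (9) shows that with probability $1-o(1)$, the variable $\Xi$ is within $\tau^5$ of
$$\Phi=h_0+\sum_ih_i\sigma_i+\sum_kh'_k\sigma'_k+\sum_{i,k}J_{ik}\sigma_i\sigma'_k.$$
The coefficients do not depend on the signs. Only the shared site of $(i,k)$ contributes to $J_{ik}$. If the coreset omits this site $x_n$, then
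$$|J_{ik}|=\frac m4\left|\int_{A_nY_i}^{A_n\tilde Y_i}\!\!\int_{B_nZ_k}^{B_n\tilde Z_k}\frac{ds\,dt}{(s+t+R_n)^2}\right|.$$

Put $\chi=1/(\ell\sqrt\Delta)$. The logarithm of a Gamma variable of shape $s>0$ has density at most $\sqrt{s/2\pi}$. So the expected number of rows of positive shape with $|\ln(\tilde Y_i/Y_i)|<\chi$ is at most $\chi\sqrt{K(N+\alpha)}=o(K)$. The same holds for columns. With probability $1-o(1)$, discarding these rows and columns loses $o(Kd)$ shared sites.

At a remaining site that is balanced for the original masses, both $A_nY_i$ and $B_nZ_k$ are at least $(A_nY_i+B_nZ_k+R_n)/(4\tau^2)$. Restrict the integral to the subintervals of relative length $\chi/2$ adjacent to these two values. This shows that, with probability $1-o(1)$, at least $cKd$ omitted sites have
$$|J_{ik}|\ge cm\chi^2/\tau^4\ge J_0:=1/(d\tau^5).$$

*Step 4: anticoncentration.* Each row has at most $2d$ shared sites, so at least $cK$ rows have at least $cd$ such coefficients. For one of these rows, (7) shows that $|h_i+\sum_kJ_{ik}\sigma'_k|\ge J_0\sqrt d/\ell$ except with probability $O(1/\ell)$. With probability $1-o(1)$, this holds for at least half of them. Condition on the column signs and apply (7) to the row signs. Every interval $I'$ of length $3\tau^5$ satisfies
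$$\Pr(\Phi\in I')\le o(1)+\frac{C\ell\tau^5}{J_0\sqrt{dK}}\le o(1)+\tau^{11}\sqrt{d/K}=o(1).$$
This contradicts (8). □
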